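\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ga}{\operatorname{Gamma}}
\newcommand{\Dir}{\operatorname{Dir}}

\title{\bf Absent Components in Hierarchical Mixtures of Finite Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In grouped data, a subpopulation that is present in one group is often absent from another. The Hierarchical Mixture of Finite Mixtures gives every component a positive weight in every group, and we study what this implies for clustering. For normal mixtures with unknown means and variances, we derive the joint limit of the posterior distribution of the number of components, the local and global numbers of clusters, and the sizes of the spurious clusters. The limit is explicit and non-random. With fixed hyperparameters, the global number of clusters is estimated consistently if and only if some group contains every component, although a separate analysis of each group is consistent. The local number of clusters is inconsistent in every group that lacks a component. Both defects disappear when the prior scale of the Dirichlet parameters is $o(1/\log n)$, and this condition is sharp. The results cover the usual Normal-InvGamma base measure without truncation.
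\end{abstract}

\noindent{\it Keywords:} Detection boundary, Model-based clustering, Number of clusters, Partial exchangeability, Posterior consistency.

\section{Introduction}

Mixture models for grouped data are asked two questions at once: how many subpopulations there are, and which of them occur in each group. The Hierarchical Mixture of Finite Mixtures (HMFM) of Colombi, Argiento, Camerlenghi and Paci (2023) answers them through a global clustering and one local clustering per group. The groups share a random, finite set of atoms. Group $j$ weights these atoms by its own symmetric Dirichlet vector, whose parameter $\gamma_j$ has a gamma hyperprior. In simulations, the model is less prone than the Hierarchical Dirichlet Process (Teh et al., 2006) to import a cluster into a group where it does not belong.

With one group, the HMFM is a Mixture of Finite Mixtures (MFM; Miller and Harrison, 2018), whose main attraction is consistency for the number of components. This holds for almost every parameter by Doob's theorem (Nobile, 1994; Miller, 2023), and for every parameter under compactness and identifiability conditions (Guha et al., 2021). One would expect the hierarchical model to inherit the property. However, a component that is absent from a group has weight zero there, and such parameters form a null set for the prior. They are also the parameters of practical interest: in each of the three experiments of Colombi et al.\ (2023), every group lacks some component. We therefore ask what the HMFM posterior does when components are absent.

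For fixed hyperparameters the answer is a dichotomy. Call a group \emph{complete} if it contains all the true components. The global number of clusters is consistent if and only if at least one group is complete. The reason is that a group can explain a missing component only by driving its $\gamma_j$ down to the order $1/\log n$. After that, it can ignore further atoms at a bounded cost. If every group is in this state, no group penalizes superfluous atoms, and these collect observations. Locally, every incomplete group is inconsistent. For instance, suppose that the components have equal variances and some other group is complete. Then the posterior probability of the true local number $k_j$ tends to $2^{-(a_\gamma+k_j-1)}$, however far apart the components are. Here $a_\gamma$ is the shape of the hyperprior.

The familiar causes of inconsistency are a prior with too many components (Miller and Harrison, 2014; Alamichel et al., 2024) and a misspecified kernel (Cai et al., 2021). Neither is present here. The closest earlier work concerns a single sample. Rousseau and Mengersen (2011) describe the emptying of superfluous components. Ascolani et al.\ (2023) show that a hyperprior drives the concentration of a Dirichlet process to zero, which gives consistency for certain completely separated mixtures. Ohn and Lin (2023) let that parameter shrink with $n$. Ascolani (2026) finds the order of the number of clusters of Dirichlet process location mixtures on a compact set. We follow the strategy, common in this literature, of comparing prior masses with a sharp lower bound on the evidence.

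To our knowledge, no limit law was available for the clustering of the HMFM. Ours is obtained for location-scale normal mixtures, which are not strongly identifiable and whose likelihood ratios can have infinite variance. As a result, the limit involves the heteroscedastic detection boundary of Cai, Jeng and Jin (2011). We handle the lack of strong identifiability by an anti-concentration bound, together with the algebraic approach to moments of Belkin and Sinha (2010).

Section~\ref{sec:model} recalls the model and lists the assumptions. Section~\ref{sec:limit} states the limit law, and Section~\ref{sec:cons} draws its consequences for consistency and for the choice of hyperpriors. A discussion follows. All proofs are in the Supplementary materials.

\section{Hierarchical mixture of finite mixtures}\label{sec:model}

Let $f_\tau$ be the normal density with parameter $\tau=(\mu,\sigma^2)\in\Theta=\R\times(0,\infty)$. The data $y$ consist of $d$ groups of sizes $n_1,\dots,n_d$, and $n=\sum_jn_j$. With the hyperpriors of Colombi et al.\ (2023), the HMFM is
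\begin{equation}\label{model}
\begin{gathered}
y_{j,i}\mid w_j,\tau,M\sim\sum_{m=1}^Mw_{j,m}f_{\tau_m},\qquad
w_j\mid M,\gamma_j\sim\Dir_M(\gamma_j,\dots,\gamma_j),\qquad \tau_m\sim P_0,\\
M-1\mid\Lambda\sim\operatorname{Pois}(\Lambda),\qquad
\gamma_j\mid\Lambda\sim\Ga(a_\gamma,\Lambda b_\gamma),\qquad
\Lambda\sim\Ga(a_\Lambda,b_\Lambda).
\end{gathered}
\end{equation}
All draws are conditionally independent, and gamma laws are given by shape and rate. We write $\Pi$ for the prior and $\Pi(\cdot\mid y)$ for the posterior.

\subsection{Clustering}

Each observation has a latent allocation to a component. Let $n_{j,m}$ be the number of observations of group $j$ allocated to component $m$. The local and global numbers of clusters are
\[
K_j=\#\{m:n_{j,m}>0\},\qquad K=\#\Big\{m:\sum_jn_{j,m}>0\Big\}.
\]

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] The observations are independent, and those of group $j$ have density $\sum_{h\in A_j}w^*_{j,h}f_{\theta_h}$. The weights are positive, the points $\theta_1,\dots,\theta_k$ are distinct, and $\bigcup_jA_j=\{1,\dots,k\}$. The number $d\ge1$ is fixed, $n\to\infty$, and $\min_jn_j/n$ is bounded away from zero.
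\item[(A2)] $P_0$ has a bounded, continuous and positive density $p_0$ on $\Theta$, and a finite moment of some positive order.
\item[(A3)] Put $k_j=|A_j|$ and $\kappa=\sum_j(k_j-1)$. The values $a_\gamma,a_\Lambda,b_\Lambda$ are fixed and $a_\Lambda>\kappa$. The rate $b_\gamma$ may depend on $n$. It is bounded away from zero, grows at most polynomially, and
\[
\rho_n:=\frac{\log n}{\log n+b_\gamma}\longrightarrow\rho\in[0,1].
\]
\end{itemize}

Group $j$ is complete when $k_j=k$. Every Normal-InvGamma law satisfies (A2). The inequality in (A3) says that $\prod_j\gamma_j^{k_j-1}$ has a finite prior mean. It holds in the three experiments of Colombi et al.\ (2023), where $a_\Lambda=5,50,75$ and $\kappa$ is $2$, $0$ and at most $27$. A fixed $b_\gamma$ corresponds to $\rho=1$.

\section{Limit of the posterior clustering}\label{sec:limit}

Fix sufficiently small disjoint closed discs $U_h$ centred at the $\theta_h$. When each disc contains an atom, give label $h$ to the atom of $U_h$ with the largest total weight $\sum_jw_{j,m}$. Number the other atoms $k+1,\dots,M$ in their original order. A pair $(j,m)$ with $m\notin A_j$ is called \emph{spurious}. Its atom either belongs to other groups only ($m\le k$) or is superfluous ($m>k$).

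Let $\bar\sigma_j^2$ be the largest variance among the true components of group $j$, and define
\[
\beta_j(\mu,\sigma^2)=\max\Big\{\frac12,\ 1-\frac{\bar\sigma_j^2}{\sigma^2}\Big\}\in\Big[\frac12,1\Big),\qquad \nu_j=a_\gamma+k_j-1.
\]
A contamination of group $j$ by $f_\tau$ with weight $n^{-x}$ is detectable for $x<\beta_j(\tau)$ and undetectable for $x>\beta_j(\tau)$. Given $M\ge k$, $\Lambda$ and $\tau_{k+1},\dots,\tau_M$, and reading $\tau_h=\theta_h$ for $h\le k$, put
\[
\beta_{j,m}=\beta_j(\tau_m),\qquad B_j=\sum_{m\le M,\ m\notin A_j}\beta_{j,m},\qquad R_j=\rho B_j+(1-\rho)\Lambda .
\]

We call the problem \emph{anchored} if $\rho=1$ and some group is complete. The limit law $\Q$ is generated in three steps.
\begin{itemize}
\item[1.] If the problem is anchored, set $M=k$. Otherwise draw $(M,\Lambda,\tau_{k+1},\dots,\tau_M)$, with $M\ge k$, from the law proportional to
\begin{equation}\label{Q}
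\frac{M^{1-d}}{(M-k)!}\,\Lambda^{a_\Lambda+da_\gamma+M-2}e^{-(1+b_\Lambda)\Lambda}\prod_{j=1}^dR_j^{-\nu_j}\ \dd\Lambda\prod_{m=k+1}^MP_0(\dd\tau_m).
\end{equation}
\item[2.] For each group with $k_j<M$, draw independently $t_j\sim\Ga(\nu_j,R_j)$.
\item[3.] For each spurious pair, draw an independent standard exponential $\xi_{j,m}$ and set
\[
x_{j,m}=\beta_{j,m}+\frac{\xi_{j,m}}{\rho\,t_j},
\]
with $x_{j,m}=\infty$ if $\rho=0$.
\end{itemize}

\begin{theorem}[Limit law]\label{thm:main}
Assume (A1)--(A3). The following statements hold in probability under the law of the data.
\begin{itemize}
\item[(i)] For every $\epsilon>0$, with posterior probability tending to one, each $U_h$ contains an atom, and $|\tau_h-\theta_h|<\epsilon$ and $|n_{j,h}/n_j-w^*_{j,h}|<\epsilon$ for all $j$ and all $h\in A_j$.
\item[(ii)] The posterior law of
\[
\Big(M,\ \Big(\I\{n_{j,m}>0\},\ \frac{\log(1+n_{j,m})}{\log n}\Big)_{(j,m)\text{ spurious}}\Big)
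\]
converges weakly to the law under $\Q$ of
\[
\Big(M,\ \big(\I\{x_{j,m}<1\},\ (1-x_{j,m})_+\big)_{(j,m)\text{ spurious}}\Big).
\]
\end{itemize}
\end{theorem}

Thus a spurious pair has weight about $n^{-x_{j,m}}$. It is empty if $x_{j,m}>1$ and holds about $n^{1-x_{j,m}}$ observations otherwise. In particular, $(M,K,K_1,\dots,K_d)$ has a joint limit, in which
\[
K_j=k_j+\#\{m\notin A_j:x_{j,m}<1\},\qquad K=k+\#\{m>k:\min_jx_{j,m}<1\}.
\]
For $k_j<M$, the Laplace transform of $t_j$ gives
\begin{equation}\label{clean}
\Q(K_j=k_j\mid M,\Lambda,\tau)=\left(\frac{\rho B_j+(1-\rho)\Lambda}{\rho(M-k_j)+(1-\rho)\Lambda}\right)^{\nu_j}.
\end{equation}
The limit depends on the truth only through the sets $A_j$ and the variances. The means and the positive weights do not enter.

\section{Consistency of the HMFM and choice of hyperpriors}\label{sec:cons}

\subsection{Fixed hyperparameters}

All limits of posterior probabilities in this section are in probability.

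\begin{corollary}[Dichotomy]\label{cor:fixed}
Assume (A1)--(A3) with $b_\gamma$ fixed.
\begin{itemize}
\item[(i)] If no group is complete, $\Pi(K=r\mid y)$ has a positive limit for every $r\ge k$, and $\Pi(K_j=r\mid y)$ has a positive limit for every $j$ and every $r\ge k_j$.
\item[(ii)] If some group is complete, $\Pi(M=K=k\mid y)\to1$. More precisely, let $\nu$ be the sum of the $\nu_j$ over the complete groups. Then $(\log n)^\nu\,\Pi(M>k\mid y)$ tends to a positive constant.
\item[(iii)] In case (ii), every incomplete group satisfies
\[
\Pi(K_j=k_j\mid y)\longrightarrow\Big(\frac1{k-k_j}\sum_{h\notin A_j}\beta_j(\theta_h)\Big)^{\nu_j}<1.
\]
If no component has variance above $2\bar\sigma_j^2$, this limit is $2^{-\nu_j}$, and the limit law of $K_j-k_j$ is
\[
\operatorname{Binomial}\big(k-k_j,\ 1-e^{-V/(k-k_j)}\big),\qquad V\sim\Ga(\nu_j,1).
\]
\end{itemize}
\end{corollary}

When $d=1$ the only group is complete. Part (ii) therefore shows that fitting \eqref{model} to group $j$ alone recovers $k_j$. The inconsistency is created by the joint analysis.

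\subsection{Hyperpriors that depend on the sample size}

\begin{corollary}[Consistency criteria]\label{cor:all}
Assume (A1)--(A3). Then:
\begin{itemize}
\item[(i)] for an incomplete group, $\Pi(K_j=k_j\mid y)\to1$ if and only if $\rho=0$;
\item[(ii)] $\Pi(K=k\mid y)\to1$ if and only if $\rho=0$ or the problem is anchored;
\item[(iii)] $\Pi(M=k\mid y)\to1$ if and only if the problem is anchored.
\end{itemize}
If $\rho=0$, the posterior probability that $\{m:n_{j,m}>0\}=A_j$ for all $j$ tends to one.
\end{corollary}

Colombi et al.\ (2023) take $b_\gamma$ inversely proportional to a prior guess $\gamma_0$ for the $\gamma_j$. In this parametrization, $\rho=0$ means $\gamma_0\log n\to0$. Their analysis of shot put data uses $\gamma_0=1/n$. Corollary~\ref{cor:all} supports that rule: in model \eqref{model} it recovers the clusters of every group, and identifies those that are shared. It does not recover $M$. By parts (i) and (iii), no choice allowed by (A3) recovers both $M$ and the local number of clusters of an incomplete group.

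Their second experiment has one group from $\mathrm N(0,1)$ and one from $\mathrm N(1,1)$, with $(a_\gamma,b_\gamma,a_\Lambda,b_\Lambda)=(25,250,50,5)$. If these values and $P_0$ are held fixed, the posterior probability of the true partition tends to a number below $10^{-15}$; see Section~\ref{sec:corproofs}. This does not contradict the good performance they report. Convergence is logarithmic, and at their sample sizes $n\le200$ one has $\rho_n<0.021$, close to the consistent end of the range.

\section{Discussion}

The consistency of the MFM does not carry over to its hierarchical extension when components are absent from some groups. With a fixed hyperprior, the global count is protected only by a complete group, and the local counts of incomplete groups are not protected at all.

The spurious clusters are small, since they hold at most $n^{1/2+o(1)}$ observations. By Theorem~\ref{thm:main}, discarding local clusters smaller than $n^s$, for any $s\in(1/2,1)$, recovers the sets $A_j$ in every regime. The difficulty therefore concerns inferences that treat any occupied component as present, such as counts of shared clusters.

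We have kept $d$ fixed, the group sizes comparable and the kernel univariate normal. Other settings remain open. It would also be useful to study priors that allow exact zeros among the weights, as in Bi and Ji (2023). These might give local consistency without reference to the sample size.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}
\begin{center}\Large Supplementary materials\end{center}

\section{Preliminary results}

Put $L=\log n$, $\varepsilon_n=L/\sqrt n$ and $D=2k+\kappa$, and set $w^*_{j,m}=0$ for $m\notin A_j$. The letters $c,C$ denote positive constants that may change from line to line. Inequalities are asserted for large $n$.

Let $F_\tau$ be the distribution function of $f_\tau$. Let $F_j$, $F_j^*$ and $\widehat F_j$ be the model, true and empirical distribution functions of group $j$. With $\|\cdot\|$ the supremum norm, write
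\[
\Delta=\max_j\|F_j-F_j^*\|,\qquad \Theta_T=\{(\mu,\sigma^2)\in\Theta:|\mu|\le T,\ \sigma\le T\}.
\]

\subsection{Normal mixtures and Dirichlet weights}

\begin{lemma}\label{lem:local}
Let $\theta_1,\dots,\theta_k$ be any distinct points of $\Theta$. There are discs $U_h$ centred at them and $c>0$ such that, for all $\tau_h,\tau_h',\tau_h''\in U_h$ and all real $\alpha_h,\alpha_h'$,
\[
\Big\|\sum_h\alpha_hF_{\tau_h''}+\sum_h\alpha_h'(F_{\tau_h}-F_{\tau_h'})\Big\|\ge c\sum_h\big(|\alpha_h|+|\alpha_h'|\,|\tau_h-\tau_h'|\big).
\]
\end{lemma}

\begin{proof}
The $3k$ functions $F_{\theta_h},\partial_\mu F_{\theta_h},\partial_{\sigma^2}F_{\theta_h}$ are linearly independent. Indeed, differentiating a linear relation in $y$ gives $\sum_hq_h(y)f_{\theta_h}(y)=0$, where $q_h$ is the corresponding combination of three polynomials of degrees $0,1,2$. Order the $\theta_h$ by variance and then by mean. Letting $y\to+\infty$ shows successively that each $q_h$ vanishes.

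The inequality therefore holds when $F_{\tau_h''}$ is replaced by $F_{\theta_h}$ and $F_{\tau_h}-F_{\tau_h'}$ by $(\tau_h-\tau_h')\cdot\nabla F_{\theta_h}$. The map $\tau\mapsto F_\tau$ is $C^1$ in the supremum norm. For small discs, the error of this replacement is thus an arbitrarily small multiple of the sum on the right.
\end{proof}

The second part of the next lemma is a form of the polynomial identifiability of Belkin and Sinha (2010) and Moitra and Valiant (2010).

\begin{lemma}\label{lem:mom}
Fix $q$. Let $H=\sum_{i\le q}w_iF_{\tau_i}$ and $H'=\sum_{i\le q}w_i'F_{\tau_i'}$ have weights in $[0,1]$ and atoms in $\Theta_T$, where $T\ge1$. If $\|H-H'\|\le2\varepsilon_n$, then:
\begin{itemize}
\item[(i)] $|\int y^l\,\dd(H-H')|\le C_{q,l}(TL)^l\varepsilon_n$ for each integer $l\ge0$;
\item[(ii)] $w_1\min_i|\tau_1-\tau_i'|\le T^2n^{-c_q}$, where $c_q>0$ depends only on $q$.
\end{itemize}
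\end{lemma}

\begin{proof}
Rescaling $y$ reduces both claims to $T=1$. For (i), integrate by parts on $[-L,L]$. The remaining tails contribute $O(e^{-cL^2})$.

For (ii), allow zero variances, so that the parameters range over a compact box. The moment differences are polynomials in the parameters. By Hilbert's basis theorem there is an $r$ such that, if those of order at most $r$ vanish, all of them vanish. In that case $H=H'$, because the moment generating functions are entire. The mixing measures then coincide, and $w_1\min_i|\tau_1-\tau_i'|=0$.

The {\L}ojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) states that if $\phi,\chi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\phi$ vanishes wherever $\chi$ does, then $|\phi|\le C|\chi|^c$. Take for $\phi$ the left side of (ii), and for $\chi$ the largest absolute moment difference of order at most $r$. Now apply (i).
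\end{proof}

\begin{lemma}\label{lem:dir}
If $\gamma>0$, $p_i\ge0$ and $\sum_{i\le q}p_i\le1$, then
\[
\frac{\Gamma(1+q\gamma)}{\Gamma(1+\gamma)^q}\prod_{i\le q}p_i^\gamma\le1 .
\]
In particular, the $\Dir_q(\gamma,\dots,\gamma)$ density at $u$ is at most $\gamma^{q-1}/\prod_iu_i$.
\end{lemma}

\begin{proof}
The left side is the probability that $V_i\le p_i$ for all $i\le q$, when $V\sim\Dir_{q+1}(\gamma,\dots,\gamma,1)$. The second claim follows from
\begin{equation}\label{gam}
\frac{\Gamma(q\gamma)}{\Gamma(\gamma)^q}=\frac{\gamma^{q-1}}{q}\,\frac{\Gamma(1+q\gamma)}{\Gamma(1+\gamma)^q}.
\end{equation}
\end{proof}

\subsection{A test}

Let $\P_*$ be the true law of the data. Let $\P_\vartheta$ be the law of the data and allocations under the parameter $\vartheta$. For a set $\mathcal A$ of parameters and allocations, let $Z_n(\mathcal A)$ be its unnormalized posterior mass divided by the true density of the data. For a constant $R$, define
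\[
E_n=\Big\{\sqrt n\,\|\widehat F_j-F_j^*\|\le R\ \text{ and }\ \max_i|y_{j,i}|\le\bar\sigma_j\sqrt{2L}+L^{1/4},\ \text{ for all }j\Big\}.
\]
Fubini's theorem gives
\begin{equation}\label{fubini}
\E_*[\I_{E_n}Z_n(\mathcal A)]=\int\P_\vartheta(E_n\cap\mathcal A)\,\Pi(\dd\vartheta).
\end{equation}
The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) states that $\P_\vartheta(\|\widehat F_j-F_j\|>x)\le2e^{-2n_jx^2}$. Hence
\begin{equation}\label{dkw}
\P_\vartheta(E_n)\le C_R\,e^{-cn\Delta^2}.
\end{equation}
With the normal tail bound, it also gives $\P_*(E_n^c)\le2de^{-cR^2}+o(1)$. Since $R$ is arbitrary, bounds in mean on $E_n$ yield bounds in probability.

\section{Proofs of the main results}

\subsection{Localization}

After the relabelling of Section~\ref{sec:limit}, put
\[
v_j=\sum_{m\notin A_j}w_{j,m},\qquad u_{j,h}=\frac{w_{j,h}}{1-v_j}\quad(h\in A_j),\qquad \psi=(\tau_1,\dots,\tau_k,u_1,\dots,u_d).
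\]
We view $\psi$ as a point of $\R^D$ and call its true value $\psi^*$. Let $U$ be the compact neighbourhood of $\psi^*$ on which $\tau_h\in U_h$ and $u_{j,h}\ge w^*_{j,h}/2$. Let $\G_n$ be the set of parameters for which the relabelling is defined and
\[
M\le C_0L,\qquad \psi\in U,\qquad w_{j,m}\le n^{-\eta}\ \text{ for all spurious }(j,m).
\]

\begin{proposition}\label{prop:global}
There are $C_0$, $\eta\in(0,1/16]$ and $c>0$ such that
\[
Z_n\big(\G_n^c\cup\{\Delta>\varepsilon_n\}\big)=O_{\P_*}\big(n^{-D/2-c}\,b_\gamma^{-\kappa}\big).
\]
\end{proposition}

\begin{proof}
Choose $C_1$ with $n^{-C_1}\le n^{-D/2-1}b_\gamma^{-\kappa}$. By \eqref{fubini} and \eqref{dkw}, the set $\{\Delta>\varepsilon_n\}$ contributes $O_{\P_*}(n^{-C_1})$. For the other sets it suffices to bound the prior probability. Since $M-1$ is negative binomial, $\Pi(M>C_0L)\le n^{-C_1}$ for a large $C_0$. From now on, $\Delta\le\varepsilon_n$ and $M\le C_0L$.

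\medskip\noindent\emph{Step 1: the number of large weights is bounded.}
Condition on $M$ and the weights. Suppose that group $j$ has at least $N=qr$ weights above $n^{-1/8}$, where $q$ and $r\ge2$ are chosen below. Split $N$ of the corresponding atoms into $q$ blocks of size $r$.

Consider one block, with atoms $\tau_i=(\mu_i,\sigma_i^2)$ and weights $w_i$. For fixed variances, the map
\[
(\mu_1,\dots,\mu_r)\longmapsto\Big(\sum_iw_i\int y^lf_{\tau_i}(y)\,\dd y\Big)_{l=1,\dots,r}
\]
has Jacobian $J(\tau_1,\dots,\tau_r)\prod_iw_i$, where $J$ is a fixed polynomial. It is nonzero, since at zero variances it is a multiple of the Vandermonde determinant. Let $T=n^\zeta$. Call the block regular if its atoms lie in $\Theta_T$ and $|J|\ge1/n$.

On a box in $\R^{2r}$, the set where $|J|\le x\sup|J|$ has relative volume at most $C_rx^{1/\deg J}$ (Brudnyi and Ganzburg, 1973). With (A2), this shows that for small $\zeta=\zeta(r)$ a block is irregular with probability at most $n^{-c(r)}$. By independence, all blocks are irregular with probability at most $n^{-qc(r)}$.

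Now condition also on the atoms outside a given block. By Lemma~\ref{lem:mom}(i), the constraint $\Delta\le\varepsilon_n$ confines the moment vector of a regular block to a box of volume $C(TL)^{r(r+1)/2}\varepsilon_n^r$. By B\'ezout's theorem, each moment vector has at most $r!$ preimages with nonzero Jacobian. Apply the area formula and integrate over the variances. The probability that the block is regular and $\Delta\le\varepsilon_n$ is then at most
\[
C\,T^{2r}(TL)^{r(r+1)/2}\varepsilon_n^r\,n^{1+r/8}\le n^{2-3r/8},
\]
for small $\zeta$. Choose $r$ large, then $\zeta$, then $q$. Outside a set of prior probability $O(n^{-C_1})$, every group has fewer than $N$ weights above $n^{-1/8}$.

\medskip\noindent\emph{Step 2: every true component is represented.}
The weights below $n^{-1/8}$ sum to at most $C_0Ln^{-1/8}=o(1)$. Take any sequence of the remaining parameters. Along a subsequence, the large weights converge, and each of their normal laws converges vaguely to a normal law, a point mass or zero. The limiting mixture is $F_j^*$. By identifiability of finite normal mixtures, the atoms tending to $\theta_h$ have total weight tending to $w^*_{j,h}$.

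Hence, for large $n$ and all $j$ and $h\in A_j$, there is an index $m(j,h)$ with
\begin{equation}\label{rep}
\tau_{m(j,h)}\in U_h,\qquad w_{j,m(j,h)}\ge w^*_{j,h}/(2N).
\end{equation}
For each $h$, fix a group $j(h)$ with $h\in A_{j(h)}$, and write $m_h=m(j(h),h)$.

\medskip\noindent\emph{Step 3: all other atoms have small weights.}
Let $c_*$ be the exponent of Lemma~\ref{lem:mom}(ii) for $2k+1$ atoms. Take $\eta=\min(c_*/8,1/16)$, and now let $T=n^{c_*/8}$. Suppose that $w_{j_0,m_0}>n^{-2\eta}$ for some $j_0$ and some $m_0\notin\{m_1,\dots,m_k\}$. Given $M$, there are at most $L^C$ choices of $j_0$, $m_0$ and the $m(j,h)$. Fix one.

Let $\widetilde\psi\in\R^D$ consist of $\tau_{m_1},\dots,\tau_{m_k}$ and, for each $j$, the normalized weights of the atoms $m(j,h)$, $h\in A_j$. Condition on all coordinates of the parameter except $(\widetilde\psi,\tau_{m_0})$. Then $\tau_{m_0}\sim P_0$ is independent of $\widetilde\psi$, and the normalized weights of group $j$ are $\Dir_{k_j}(\gamma_j,\dots,\gamma_j)$. By Lemma~\ref{lem:dir}, the density of $\widetilde\psi$ on the set \eqref{rep} is at most $C\prod_j\gamma_j^{k_j-1}$.

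Let $S$ be the set of $(\widetilde\psi,\tau_{m_0})$ that satisfy \eqref{rep}, $w_{j_0,m_0}>n^{-2\eta}$ and $\Delta\le\varepsilon_n$. Compare two points of $S$ with the same $\tau_{m_0}$, using Lemma~\ref{lem:local} in each group. Group $j$ controls the difference of its normalized weights. Group $j(h)$ controls the difference of $\tau_{m_h}$, whose weight there is bounded below. So each section of $S$ has diameter at most $C\varepsilon_n$, and volume at most $C\varepsilon_n^D$.

Next, fix one point of $S$ with $\tau_{m_0}\in\Theta_T$, if there is one, and compare it with any other such point. The two mixtures for group $j_0$ differ in at most $2k+1$ terms, all with atoms in $\Theta_T$. By Lemma~\ref{lem:mom}(ii), the second $\tau_{m_0}$ lies within $n^{2\eta}T^2n^{-c_*}\le n^{-c_*/2}$ of one of $2k+1$ fixed points. By (A2), the projection of $S$ on $\tau_{m_0}$ has $P_0$-probability at most $Cn^{-c_*}+P_0(\Theta_T^c)\le n^{-c}$.

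Finally, $\prod_j\gamma_j^{k_j-1}$ has prior mean $Cb_\gamma^{-\kappa}$, because $a_\Lambda>\kappa$. The parameters considered in this step thus have prior probability at most $L^C\varepsilon_n^Dn^{-c}b_\gamma^{-\kappa}$.

\medskip\noindent\emph{Step 4: the remaining parameters lie in $\G_n$.}
For these, the atoms other than $m_1,\dots,m_k$ have total weight at most $C_0Ln^{-2\eta}$ in each group. Apply Lemma~\ref{lem:local} with $\alpha_h=w_{j,m_h}-w^*_{j,h}$ and $\alpha_h'=w^*_{j,h}$. It gives $|w_{j,m_h}-w^*_{j,h}|\le CLn^{-2\eta}\le n^{-\eta}$ for all $j$ and all $h\le k$. So the parameter lies in $\G_n$.
\end{proof}

\subsection{The prior on $\G_n$}

Put $\ell_j=L+b_\gamma$ if $M>k_j$, and $\ell_j=b_\gamma$ if $M=k_j$. Introduce the coordinates $t_j=\ell_j\gamma_j$ and, for spurious pairs, $z_{j,m}=-\gamma_j\log w_{j,m}$. Then
\begin{equation}\label{wz}
w_{j,m}=n^{-z_{j,m}/(\rho_nt_j)},
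\end{equation}
and the constraint $w_{j,m}\le n^{-\eta}$ reads $z_{j,m}\ge\eta L\gamma_j=\eta\rho_nt_j$. Write $z_j=\sum_{m\notin A_j}z_{j,m}$.

Let $\omega=(M,\Lambda,\tau_{k+1},\dots,\tau_M,(t_j),(z_{j,m}))$. The reference measure $\dd\omega$ is counting measure for $M$, $P_0$ for the atoms, and Lebesgue measure on $(0,\infty)$ for the other coordinates. There are $M!/(M-k)!$ ways to choose the atoms labelled $1,\dots,k$. Using \eqref{gam}, the relabelled prior on $\G_n$ is $s_n(M)\,g_n(\psi,\omega)\,\dd\psi\,\dd\omega$, where
\begin{align}
s_n(M)&=\prod_jb_\gamma^{a_\gamma}\ell_j^{-\nu_j},\notag\\
g_n(\psi,\omega)&=C\,\I_{\G_n}\frac{M^{1-d}}{(M-k)!}\Lambda^{a_\Lambda+da_\gamma+M-2}e^{-(1+b_\Lambda)\Lambda}\prod_{h\le k}p_0(\tau_h)\notag\\
&\qquad\times\prod_j\Xi_j\,t_j^{\nu_j-1}\exp\Big(-\frac{b_\gamma}{\ell_j}\Lambda t_j-z_j\Big),\label{gn}\\
\Xi_j&=\frac{\Gamma(1+M\gamma_j)}{\Gamma(1+\gamma_j)^M}\ \frac{\prod_{h\in A_j}w_{j,h}^{\gamma_j}}{(1-v_j)\prod_{h\in A_j}u_{j,h}}.\notag
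\end{align}
Here $C$ depends only on $d,a_\gamma,a_\Lambda,b_\Lambda$.

It suffices to prove Theorem~\ref{thm:main} along subsequences on which $b_\gamma$ has a limit in $(0,\infty]$, so we assume this. For fixed $\omega$ and $\psi\to\psi^*$, the factor $\Xi_j$ tends to $1/\prod_{h\in A_j}w^*_{j,h}$ whenever $\ell_j\to\infty$. In the remaining case, $M=k_j=k$ and $b_\gamma$ has a finite limit, and $\Xi_j$ tends to a positive function of $t_j$. Thus, for almost every $\omega$,
\begin{equation}\label{glim}
g_n(\psi_n,\omega)\to g(\omega)\quad\text{whenever }\psi_n\to\psi^*,
\end{equation}
where $g$ is positive on $\{z_{j,m}>\eta\rho t_j\text{ for all spurious pairs}\}$ and zero elsewhere.

\begin{lemma}\label{lem:dom}
There is an integrable $\bar g$ such that $g_n(\psi,\omega)\le\bar g(\omega)$ for all $\psi$, $\omega$ and large $n$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1/2)$ with $(1-2\delta)^{-d}<1+b_\Lambda$. Put $p=n^{-\delta\eta/2}$ and $r=M-k_j$, so that $rp\le1/2$ on $\G_n$. Apply Lemma~\ref{lem:dir} with the value $p$ for each spurious index and $(1-rp)u_{j,h}$ for $h\in A_j$. Since $w_{j,h}\le u_{j,h}$ and $v_j\le1/2$,
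\[
\Xi_j\le Cp^{-r\gamma_j}(1-rp)^{-k_j\gamma_j}\le Ce^{\delta\eta Lr\gamma_j}\le Ce^{\delta z_j}.
\]
If $M>k_j$, then $b_\gamma/\ell_j=1-\rho_n$ and $z_j\ge\eta\rho_nt_j$. If $M=k_j$, then $b_\gamma/\ell_j=1$. In both cases the $j$th factor in \eqref{gn} is at most
\[
Ct_j^{\nu_j-1}\exp\big\{-\min(\Lambda,\delta\eta)\,t_j-(1-2\delta)z_j\big\}.
\]
Integrate the resulting bound over $t$, $z$ and the atoms, and sum over $M$. Since $\sum_j\nu_j=da_\gamma+\kappa$, we obtain at most
\[
C\Lambda^{a_\Lambda+da_\gamma+k-2}\min(\Lambda,1)^{-da_\gamma-\kappa}\exp\big\{-\big(1+b_\Lambda-(1-2\delta)^{-d}\big)\Lambda\big\}.
\]
This is integrable at infinity by the choice of $\delta$, and at zero because $a_\Lambda>\kappa$.
\end{proof}

\subsection{The likelihood on $\G_n$}

Let $\mathcal L_n(\psi,\omega)$ be the likelihood ratio of the data with respect to $\P_*$. We write $0$ in place of $\omega$ when all spurious weights are set to zero. Define
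\[
I_n(\omega)=n^{D/2}\int_U\mathcal L_n(\psi,\omega)g_n(\psi,\omega)\,\dd\psi,\qquad W_n=n^{D/2}\int_U\mathcal L_n(\psi,0)\,\dd\psi .
\]
Put $x_{j,m}=z_{j,m}/(\rho t_j)\in(0,\infty]$, the limit of the exponent in \eqref{wz}. Let $\mathcal H$ be the set of $\omega$ with $x_{j,m}>\beta_{j,m}$ for all spurious pairs. The next result says that the likelihood acts on $\omega$ as the indicator of $\mathcal H$.

\begin{proposition}\label{prop:local}
We have $1/W_n=O_{\P_*}(1)$ and
\[
\int\big|I_n(\omega)-W_n\,g(\omega)\I_{\mathcal H}(\omega)\big|\,\dd\omega\to0\quad\text{in }\P_*\text{-probability}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the factor $W_n$.} With no spurious weights, the Hellinger distance between the densities of a group at $\psi$ and at $\psi^*$ is at most $C|\psi-\psi^*|$. Hence $\E_*|\mathcal L_n(\psi,0)-1|\le Cr$ for $|\psi-\psi^*|\le r/\sqrt n$. Averaging over this ball and using Markov's inequality gives $\P_*(W_n<cr^D)\le Cr$. Let $r\to0$.

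\medskip\noindent\emph{Step 2: domination.} For parameters of $\G_n$ with the same $\omega$, and also for $\omega=0$, Lemma~\ref{lem:local} gives
\begin{equation}\label{bilip}
\Delta(\psi,\omega)+\Delta(\psi',\omega)\ge c|\psi-\psi'|,\qquad \Delta(\psi,\omega)\ge c|\psi-\psi^*|-\max_jv_j .
\end{equation}
The second inequality follows from the first at $\omega=0$, since removing the spurious weights changes $F_j$ by at most $v_j$. Take for $\psi'$ a minimizer of $\Delta(\cdot,\omega)$ on $U$. Then \eqref{dkw} yields, uniformly in $\omega$,
\begin{equation}\label{half}
n^{D/2}\int_U\P_{\psi,\omega}(E_n)^{1/2}\,\dd\psi\le C .
\end{equation}
Therefore $e_n(\omega):=\E_*[\I_{E_n}|I_n(\omega)-W_ng(\omega)\I_{\mathcal H}(\omega)|]$ is at most $C\bar g(\omega)$. It remains to prove that $e_n(\omega)\to0$ almost everywhere.

We may assume that $g(\omega)>0$, since almost everywhere else $g_n$ is eventually zero. We may also assume that $\theta_1,\dots,\theta_k,\tau_{k+1},\dots,\tau_M$ are distinct and that $x_{j,m}\ne\beta_{j,m}$ for all spurious pairs. Constants may now depend on $\omega$.

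\medskip\noindent\emph{Step 3: undetectable weights.} Let $\omega\in\mathcal H$, and let $\psi=\psi^*+a/\sqrt n$ with $a\in\R^D$ fixed. Write $f$ for the density of group $j$ at $(\psi,0)$. Its density at $(\psi,\omega)$ is $f\,(1+\sum_{m\notin A_j}r_m)$, where $r_m=w_{j,m}(f_{\tau_m}/f-1)$.

Choose $p_m\in(1,2)$ with $p_m\beta_{j,m}<1<p_mx_{j,m}$. The density $f$ dominates a fixed multiple of a normal density whose variance tends to $\bar\sigma_j^2$. Since $p_m(1-\bar\sigma_j^2/\sigma_m^2)<1$ in the limit, the integral $\int f_{\tau_m}^{p_m}f^{1-p_m}$ stays bounded. Now
\[
(\sqrt{1+r}-1)^2\le\min(r^2,|r|)\le|r|^p\qquad(r\ge-1,\ 1\le p\le2).
\]
So the squared Hellinger distance between the two densities is at most
\[
C\sum_m\int\min(r_m^2,|r_m|)f\le C\sum_mw_{j,m}^{p_m}=o(1/n).
\]
It follows that $\E_*|\mathcal L_n(\psi,\omega)-\mathcal L_n(\psi,0)|\to0$.

Moreover, $v_j=o(n^{-1/2})$. By \eqref{dkw} and \eqref{bilip}, both $\P_{\psi,\omega}(E_n)$ and $\P_{\psi,0}(E_n)$ are at most $Ce^{-c|a|^2}$, uniformly over $\psi\in U$. Dominated convergence in $a$ and \eqref{glim} give $e_n(\omega)\to0$.

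\medskip\noindent\emph{Step 4: detectable weights.} Let $x_{j,m}<\beta_{j,m}$ for some spurious pair. By \eqref{half}, it suffices to show that $\P_{\psi_n,\omega}(E_n)\to0$ for every sequence $\psi_n$ in $U$. By \eqref{dkw} and \eqref{bilip}, we may assume that $\psi_n\to\psi^*$.

If $x_{j,m}<1/2$, apply Lemma~\ref{lem:local} to the $M$ points $\theta_1,\dots,\theta_k,\tau_{k+1},\dots,\tau_M$. It gives $\Delta\ge cw_{j,m}$. Hence $\sqrt n\,\Delta\to\infty$, and \eqref{dkw} applies.

Otherwise $x_{j,m}+\bar\sigma_j^2/\sigma_m^2<1$, where $\sigma_m^2$ is the limiting variance of atom $m$. Each observation of group $j$ exceeds $\bar\sigma_j\sqrt{2L}+L^{1/4}$ with probability at least
\[
n^{-x_{j,m}-\bar\sigma_j^2/\sigma_m^2-o(1)}\gg1/n .
\]
So some observation does, with probability tending to one, and $E_n$ fails.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The factor $s_n(M)$ is the same for all $M>k$, and
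\begin{equation}\label{ratio}
\frac{s_n(k+1)}{s_n(k)}=\prod_{j\text{ complete}}(1-\rho_n)^{\nu_j}\le1,\qquad s_n(M)\ge L^{-C}b_\gamma^{-\kappa}.
\end{equation}
We have $Z_n(\G_n)=n^{-D/2}\int s_n(M)I_n(\omega)\,\dd\omega$. Also, $g$ is positive on $\mathcal H$, because $\eta<1/2$. By Proposition~\ref{prop:local}, $n^{-D/2}s_n(k)/Z_n(\G_n)=O_{\P_*}(1)$. Proposition~\ref{prop:global} then gives
\begin{equation}\label{outside}
\Pi\big(\G_n^c\cup\{\Delta>\varepsilon_n\}\mid y\big)=O_{\P_*}(n^{-c}).
\end{equation}
With \eqref{bilip}, this shows that the posterior of $\psi$ concentrates at $\psi^*$.

The random factor $W_n$ cancels on normalization. So the posterior law of $\omega$ converges in total variation, in probability, to the law with density proportional to
\[
g(\omega)\,\I_{\mathcal H}(\omega)\lim_n\frac{s_n(M)}{s_n(k)}.
\]
We identify this law. For a group with $k_j<M$, its factor is a constant times
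\[
t_j^{\nu_j-1}e^{-(1-\rho)\Lambda t_j}\prod_{m\notin A_j}e^{-z_{j,m}}\I\{z_{j,m}>\rho t_j\beta_{j,m}\}.
\]
Thus the variables $\xi_{j,m}=z_{j,m}-\rho t_j\beta_{j,m}$ are independent standard exponentials, $t_j$ is $\Ga(\nu_j,R_j)$, and the factor integrates to $\Gamma(\nu_j)R_j^{-\nu_j}$. There are three cases.
\begin{itemize}
\item If no group is complete, this gives \eqref{Q}.
\item If some group is complete and $\rho<1$, then $b_\gamma\to\infty$. At $M=k$, the factor of a complete group integrates to $\Gamma(\nu_j)\Lambda^{-\nu_j}$, with the same constant as above. Relative to $M>k$, \eqref{ratio} multiplies it by $(1-\rho)^{-\nu_j}$. The product is $\Gamma(\nu_j)R_j^{-\nu_j}$, so we again obtain \eqref{Q}.
\item If the problem is anchored, \eqref{ratio} gives $M=k$. The factors of the incomplete groups do not involve $\Lambda$, so their law is the stated one, whatever the limit of $b_\gamma$.
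\end{itemize}
In each case $(M,(x_{j,m}))$ has law $\Q$. Lemma~\ref{lem:dom} shows that \eqref{Q} is normalizable.

It remains to pass from weights to counts. Fix $\epsilon>0$. Let $\mathcal B$ be the event that $|n_{j,h}/n_j-w_{j,h}|>\epsilon$ for some $j$ and $h\in A_j$, or that some spurious pair has
\[
\I\{n_{j,m}>0\}\ne\I\{x_{j,m}<1\}\quad\text{or}\quad\Big|\frac{\log(1+n_{j,m})}{L}-(1-x_{j,m})_+\Big|>\epsilon .
\]
Under $\P_{\psi,\omega}$, the count $n_{j,m}$ is $\operatorname{Binomial}(n_j,w_{j,m})$. By \eqref{wz}, $\sup_\psi\P_{\psi,\omega}(\mathcal B)\to0$ whenever no $x_{j,m}$ equals $1$, which holds for almost every $\omega$. Now combine \eqref{fubini}, the bound $\P(E_n\cap\mathcal B)\le\P(E_n)^{1/2}\P(\mathcal B)^{1/2}$, \eqref{half} and Lemma~\ref{lem:dom}. Dominated convergence gives
\[
Z_n(\G_n\cap\mathcal B)=o_{\P_*}\big(n^{-D/2}s_n(k)\big).
\]
Hence $\Pi(\mathcal B\mid y)\to0$, and both parts of the theorem follow. \qed

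\subsection{Proofs of Corollaries \ref{cor:fixed} and \ref{cor:all}}\label{sec:corproofs}

If the problem is not anchored, \eqref{Q} charges every $M\ge k$. Given $M$, the atoms and the $t_j$, the spurious pairs are occupied independently with probabilities $1-\exp\{-\rho t_j(1-\beta_{j,m})\}$. These lie in $(0,1)$ if $\rho>0$ and vanish if $\rho=0$. This proves Corollary~\ref{cor:all}, Corollary~\ref{cor:fixed}(i), and the first claim of Corollary~\ref{cor:fixed}(ii).

For fixed $b_\gamma$, the ratio in \eqref{ratio} is asymptotic to $(b_\gamma/L)^\nu$. Proposition~\ref{prop:local} and \eqref{outside} then give
\[
L^\nu\,\Pi(M>k\mid y)\longrightarrow b_\gamma^\nu\,\frac{\int_{\mathcal H\cap\{M>k\}}g\,\dd\omega}{\int_{\mathcal H\cap\{M=k\}}g\,\dd\omega}\in(0,\infty).
\]
The first formula in Corollary~\ref{cor:fixed}(iii) is \eqref{clean} with $\rho=1$ and $M=k$. If all $\beta_{j,h}$ equal $1/2$, then $t_j=2V/(k-k_j)$, and the occupation probability is $1-e^{-V/(k-k_j)}$. \qed

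\medskip
Finally, consider the numerical example of Section~\ref{sec:cons}. There $d=k=2$, $k_1=k_2=1$ and $\nu_1=\nu_2=25$. Integrating $\Lambda$ out of \eqref{Q} gives $M=2+i$ a weight proportional to
\[
\frac{\Gamma(101+i)}{i!\,6^i\,(2+i)}\,(B_1B_2)^{-25}.
\]
By \eqref{clean}, restricting to $K_1=K_2=1$ replaces $(B_1B_2)^{-25}$ by $(1+i)^{-50}$. Bound the normalizing constant below by its term $i=0$, where $B_1=B_2=1/2$. The binomial series then gives
\[
\Q(K_1=K_2=1)\le2^{-50}\big\{1+2^{-50}(6/5)^{101}\big\}<10^{-15}.
\]

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Alamichel, L., Bystrova, D., Arbel, J. and Kon Kam King, G. (2024). Bayesian mixture models (in)consistency for the number of clusters. \emph{Scandinavian Journal of Statistics} 51.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

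Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. \emph{Biometrika} 110.

Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. \emph{Proceedings of FOCS}.

Bi, D. and Ji, Y. (2023). A class of dependent random distributions based on atom skipping. arXiv preprint.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Mathematics of the USSR-Izvestiya} 7.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{Proceedings of ICML}.

Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. \emph{Journal of the Royal Statistical Society B} 73.

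Colombi, A., Argiento, R., Camerlenghi, F. and Paci, L. (2023). Hierarchical mixture of finite mixtures. arXiv:2310.20376.

Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. \emph{Bernoulli} 27.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18.

Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components. \emph{Dependence Modeling} 11.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{Journal of Machine Learning Research} 15.

Miller, J. W. and Harrison, M. T. (2018). Mixture models with a prior on the number of components. \emph{Journal of the American Statistical Association} 113.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. \emph{Proceedings of FOCS}.

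Nobile, A. (1994). \emph{Bayesian Analysis of Finite Mixture Distributions}. PhD thesis, Carnegie Mellon University.

Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. \emph{Bernoulli} 29.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{Journal of the Royal Statistical Society B} 73.

Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006). Hierarchical Dirichlet processes. \emph{Journal of the American Statistical Association} 101.
\par}

\end{document}
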